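# Meshes That Minimize the Average Inverse Mean Ratio Can Degenerate under Refinement

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This report concerns the solutions of the mesh shape-quality optimization problem, in which the connectivity and the boundary vertices are fixed and the average inverse mean ratio is minimized. Munson [16, 17] proved that the objective is strictly convex in each vertex, which gives a positive definite preconditioner for Newton's method. The problem is solved in the expectation that its solution is a better finite element mesh than the starting point. We prove that this expectation can fail by an unbounded factor.

In each result below, a fixed coarse mesh is subdivided uniformly, with every edge cut into $n$ parts, and is then optimized. The starting meshes have edges of length $O(1/n)$ and element quality independent of $n$.

1. For a twelve-triangle mesh of any rectangle other than a square, with the equilateral ideal element, every global minimizer has an edge whose length is bounded below independently of $n$. Its worst inverse mean ratio is of exact order $n$. Linear finite elements, which converge on the starting meshes, fail to converge on the optimal meshes (Theorem 5.4 and Corollary 5.5).
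2. Raising the metric to a power does not keep the worst element bounded. For every power $q\ge1$, one flipped edge in a sufficiently fine regular mesh of a nonequilateral triangle makes the worst inverse mean ratio of the global minimizers tend to infinity under dyadic refinement (Theorem 6.3).
3. The worst inverse mean ratio also tends to infinity, for every $q\ge 1$, for tetrahedral meshes around a fixed flat plate, with Sommerville's space-filling tetrahedron as the ideal element. Here the starting elements can be arbitrarily close to ideal (Theorem 7.5).

Persistent long edges are established only in the first case. We make no claim about arbitrary local minimizers or about the regular ideal tetrahedron.

For triangles, the objective is the Dirichlet energy of the inverse of the mesh map. This observation underlies Winslow's method [20] and the theory of mean distortion [3]. The closest earlier result is due to Kuwert [13], who found that harmonic maps between flat surfaces can collapse arcs onto cone points of angle greater than $2\pi$. That continuum phenomenon drives our first result. It does not by itself produce long edges, for which the discrete optimal value must be determined to order $1/n$.

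For planar targets without cone points, Guerra and Tione [6] prove regularity of stationary maps for energies with linear growth in the distortion. Huang and Kamenski [8] obtain lower bounds on element volumes, depending on the number of elements, for coercive meshing functionals. Korotov [12] exhibits degeneration caused by a refinement rule, whereas here it is caused by the optimization.

We use the following consequence of degree theory throughout.

**Proposition 1.1 ([14])** *Let a simplicial map from a triangulated $d$-dimensional ball into $\mathbb R^d$ have positive determinant on every element and map the boundary bijectively onto the boundary of a polytope. Then it is a homeomorphism onto that polytope.*

Section 2 describes the refined problems. Section 3 analyzes the limit map for the rectangles, Section 4 proves lower bounds valid for all feasible meshes, and Section 5 constructs meshes matching those bounds. Section 6 treats powers of the metric, and Section 7 treats tetrahedra.

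## 2 Refinement Description

For a $d\times d$ matrix $B$ with positive determinant, let
$$\mu(B)=\frac{\|B\|_F^2}{d\,\det(B)^{2/d}}.$$
The inverse mean ratio of an element is $\mu(AW^{-1})$, where $A$ and $W$ are the incidence matrices of the element and the ideal element.

A mesh is *feasible* if its fixed vertices are in their prescribed positions and all elements are positively oriented. We write $\bar\mu$, $\mu_{\max}$, and $\ell_{\max}$ for its average inverse mean ratio, largest inverse mean ratio, and longest edge length. A feasible mesh is *$q$-optimal* if it globally minimizes $\sum\mu^q$, and *optimal* if $q=1$. Minimizers exist whenever feasible meshes do. Indeed, a bound on $\mu$ makes neighboring elements comparable in size, so a fixed boundary edge prevents any element from collapsing.

Until Section 7, $d=2$ and the ideal element is equilateral. Given a coarse triangulation of a simple polygon $\Omega$, let $S$ be the surface obtained by making every coarse triangle equilateral with unit sides. An interior vertex of valence $k$ becomes a cone point of angle $k\pi/3$. At *level $n$*, each coarse triangle is divided into $n^2$ congruent elements, and the boundary vertices are fixed at equal spacing along the coarse boundary edges.

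By Proposition 1.1, a feasible mesh is a piecewise affine homeomorphism $S\to\bar\Omega$. We identify the mesh with the inverse map $g:\bar\Omega\to S$, whose boundary values $g_0$ do not depend on $n$. Since $\mu(B)=\mu(B^{-1})$ in the plane,
$$E_U(g):=\int_U\|Dg\|_F^2=2\int_{g(U)}\mu,\qquad E(g):=E_\Omega(g)=2|S|\,\bar\mu. \tag{2.1}$$

In Sections 3–5, $\Omega=(-a,a)\times(-b,b)$ with $a\ne b$. The coarse mesh is obtained by trisecting each side, joining the eight trisection points to the origin, and cutting off the four corners. It has twelve triangles and one interior vertex $o$, of valence eight. In these sections, $c$ and $C$ denote positive constants depending only on $a$ and $b$.

We use polar coordinates $(r,\theta)$ about $o$, with $\theta$ taken modulo $8\pi/3$. The rays $\theta=0$ and $\theta=2\pi/3$ end at $g_0(a,0)$ and $g_0(0,b)$. The reflections of $\Omega$ in the coordinate axes correspond to $\theta\mapsto-\theta$ and $\theta\mapsto4\pi/3-\theta$. We denote the first by a bar and call its fixed set the *mirror*. Let $\Omega^+$ be the upper half of $\Omega$, and set
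$$Q=(0,a)\times(0,b),\qquad K=S\cap\{0\le\theta\le2\pi/3\}.$$
Sectors of angle less than $2\pi$ are identified with planar sets through $u+iv=re^{i\theta}$. In particular, $K$ is a convex quadrilateral. Points of $\Omega$ are written $z=x+iy$.

## 3 Limit Properties

The surface $S$ is simply connected and its cone angle exceeds $2\pi$, so it is a CAT(0) space. By [11, Theorem 2.2], there is a unique Sobolev map $h:\Omega\to S$ of least Dirichlet energy with trace $g_0$. Let $Z=h^{-1}(o)$ and $J=\det Dh$.

**Lemma 3.1** *The map $h$ is continuous on $\bar\Omega$, commutes with both reflections, and maps $Q$ into the interior of $K$. For some $0\le L<a$ and $0\le L'<b$,*
$$Z=([-L,L]\times\{0\})\cup(\{0\}\times[-L',L']).$$
*Moreover, $h$ is a harmonic diffeomorphism of $\bar\Omega\setminus Z$ onto $S\setminus\{o\}$, analytic with $J>0$ up to $\partial\Omega$.*

**Proof:** Projection onto a closed convex subset of $S$ is 1-Lipschitz. Uniqueness therefore gives a maximum principle: if $h$ maps the boundary of a subdomain into such a set, then it maps the subdomain into it. Applied to balls and combined with the Courant–Lebesgue lemma, this principle gives continuity.

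Uniqueness also gives the symmetry. Folding $h|_Q$ into $K$ and extending by reflection does not increase the energy, so $h(Q)\subset K$. Since $K$ is planar and convex, $h$ is harmonic on $Q$ and maps $Q$ into the interior of $K$. Similarly, $h$ is harmonic in flat charts off $Z$, and $h(\Omega)$ misses $\partial S$.

The map $g_0$ is affine on each side of $\Omega$. After subtracting an affine map, odd reflection extends $h$ analytically across the sides and corners. Then $J>0$ on the sides by the Hopf lemma, and at the corners because $g_0$ determines $Dh$ there.

We next adapt the Radó–Kneser argument [5]. Suppose $J(z_0)=0$ with $z_0\in\Omega\setminus Z$. Choose a geodesic through $h(z_0)$ whose tangent line contains the range of $Dh(z_0)$, and extend it to $\partial S$, continuing with equal angles on both sides if it meets $o$. It divides $S$ into closed convex sets $S_1$ and $S_2$.

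By the maximum principle, every component of $U_i=h^{-1}(S\setminus S_i)$ meets $\partial\Omega$. Since $U_i\cap\partial\Omega$ is an arc, $U_i$ is connected. Near $z_0$, the signed distance from $h$ to the geodesic is harmonic and vanishes to second order. It is not identically zero, because $J$ is analytic and not identically zero on each quadrant. Thus at least four sectors at $z_0$ belong alternately to $U_1$ and $U_2$, contradicting the Jordan curve theorem. Hence $J>0$ off $Z$.

On the positive $x$-axis outside $Z$, we have $v=0$, $v_y\ge0$, and $J=u_xv_y$, so $u_x>0$. The same reasoning applies on the $y$-axis and gives the form of $Z$. Finally, $h(\partial Q)$ winds once around $K$. Since $J>0$, every interior point of $K$ has exactly one preimage in $Q$. $\Box$

**Lemma 3.2** *Exactly one of $L$ and $L'$ is positive.*

**Proof:** We may add to $u$ a small nonnegative bump function centered on $(0,L)\times\{0\}$ and extend by reflection. The first variation gives
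$$u_y(x,0^+)\le0\qquad(0<x<L). \tag{3.1}$$
Let $s=(\sqrt3u+v)/2$, the distance from $h$ to the line through the ray $\theta=2\pi/3$. Then (3.1) reads $2s_y\le v_y$. Symmetrically, $2v_x\le s_x$ on $\{0\}\times(0,L')$.

If $L>0$, then $s$ is positive and harmonic in $Q$ and vanishes on both axes near the origin. Thus
$$s=c_1xy+O(|z|^4),\qquad c_1>0. \tag{3.2}$$
If also $L'>0$, then $v=c_2xy+O(|z|^4)$ with $c_2>0$. The resulting inequalities $2c_1\le c_2$ and $2c_2\le c_1$ are incompatible.

Suppose instead that $L=L'=0$. Compose $h$ with the Riemann map from the unit disk to $\Omega$ that preserves the positive half-axes, and develop the result into the plane. This gives a bounded harmonic function $H(\rho,t)$, in polar coordinates on the universal cover of the punctured disk, with
$$H(\rho,t+\pi)=e^{4\pi i/3}H(\rho,t),\qquad H(\rho,-t)=\overline{H(\rho,t)}.$$
Its Fourier expansion is $H=\beta\rho^{2/3}e^{-2it/3}+O(\rho^{4/3})$, where
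$$\beta=\frac2\pi\int_0^{\pi/2}\operatorname{Re}\big(H(1,t)e^{2it/3}\big)\,dt.$$
Since $H(\rho,0)\ge0$ and $\operatorname{Im}H(\rho,\pi/4)\ge0$, we must have $\beta=0$.

For $0<\tau\le1$, let $t_1(\tau)$ and $t_2(\tau)$ be $2\pi$ times the harmonic measures at the origin of $\{a\}\times[0,\tau b]$ and $[0,\tau a]\times\{b\}$. For $0\le t\le\pi/2$, the curve $H(1,t)$ consists of two segments of length $3/2$, with directions $e^{i\pi/2}$ and $e^{7\pi i/6}$. Integration by parts, whose boundary terms vanish, yields
$$\beta=\frac9{2\pi}\int_0^1\Big(\cos\frac{2t_2(\tau)}3-\cos\frac{2t_1(\tau)}3\Big)\,d\tau.$$
Let $t_0(\tau)$ be the common value of $t_1$ and $t_2$ for a square. If $a>b$, then $(-b,b)^2\subset\Omega\subset(-a,a)^2$. Monotonicity of harmonic measure in the domain and in the boundary arc gives $t_1<t_0<t_2\le\pi/2$, so $\beta<0$. If $a<b$, then $\beta>0$. Both cases are contradictions. $\Box$

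After interchanging the axes if necessary, we assume $L>0=L'$. Define
$$\nu(x)=h_y(x,0^+),\qquad \zeta=\xi+i\eta=\sqrt{z-L},\quad \xi\ge0.$$

**Lemma 3.3**

1. *On $\overline{\Omega^+}$, the map $h$ is $C^1$ and $Dh\neq 0$. The argument of $\nu(x)$ equals $5\pi/6$ for $x\le-L$, equals $\pi/2$ for $x\ge L$, and decreases strictly in between.*
2. *On a neighborhood $N$ of $\{i\eta:0\le\eta\le\sqrt L\}$ in $\{\xi\ge0\}$, the functions $h$, $h_y$, $h_x/\xi$, and $J/\xi$ are smooth in $\zeta$, and*
$$v_y\ge c,\qquad J\ge c\,\xi,\qquad |u_x|+|u_y|\le C|\zeta|,\qquad |h|\le C\xi|\zeta|. \tag{3.3}$$

**Proof:** Odd reflection extends $h|_{\Omega^+}$ analytically across $(-L,L)$ and extends $v$ across $(0,a)$. The Hopf lemma gives $v_y>0$ on $(0,a)$, so $\nu(x)\ne0$ for $x\ne0$. Symmetry and (3.2) give $\nu'(0)=c_1e^{i\pi/6}$, so $\nu(0)=0$ would contradict (3.1).

Consequently, $\log|h_z/h_{\bar z}|$ is harmonic near $(-L,L)$, zero on this segment, and positive above it. The Hopf lemma now gives $J_y=\det(\nu',\nu)>0$ there. Hence $\arg\nu$ decreases strictly.

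Near $z=L$, the function $u$ is harmonic in $\zeta$, even in $\eta$, and zero on $\xi=0$. Therefore $u=\operatorname{Re}\sum_{j\text{ odd}}\alpha_j\zeta^j$ with real coefficients. Positivity of $u$ on $(L,a)$ gives $\alpha_1\ge0$, while (3.1) gives $\alpha_1\le0$. If $\alpha_j$ is the first nonzero coefficient, then
$$J=\tfrac j2\,\alpha_j\,v_y(L,0)\operatorname{Re}\zeta^{j-2}+O(|\zeta|^j).$$
Since $J>0$ for $\xi>0$, we have $j=3$ and $\alpha_3>0$, as in the classical Signorini problem.

Thus $Dh$ is smooth in $\zeta$, and $u_x$, $u_y$, and $h/\xi$ vanish at $\zeta=0$. Both $h_x$ and $J$ vanish on $\xi=0$. The quotient $J/\xi$ is positive at $\zeta=0$ by the last display, and on the rest of the segment because $y=2\xi\eta$ and $J_y>0$. Finally, $u_y=0$ on $[L,a]$ by symmetry, and the statements for $x<0$ follow by reflection. $\Box$

## 4 Stability Properties

This section compares an arbitrary feasible mesh with $h$ by folding $S$ onto the plane. Define
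$$p(r,\theta)=\begin{cases}re^{i\theta},&-\pi/2\le\theta\le11\pi/6,\\ re^{i(11\pi/3-\theta)},&11\pi/6\le\theta\le13\pi/6.\end{cases}$$
This map is continuous on $S$ and piecewise isometric.

Let $e_1=1$ and $e_2=e^{4\pi i/3}$. Set $\psi_1=\langle p,e_1\rangle$ on $|\theta|\le\pi/2$ and $\psi_2=\langle p,e_2\rangle$ on $|\theta-4\pi/3|\le\pi/2$, and extend both functions by zero. They are nonnegative and Lipschitz, and $\psi=\psi_1+\psi_2$ equals $r$ on the mirror. Checking these two sectors and the two between them gives
$$p(w)+p(\bar w)=2\psi_1(w)e_1+2\psi_2(w)e_2\qquad(w\in S). \tag{4.1}$$
For a feasible mesh $g$, let $\varepsilon=E(g)-E(h)$, and define on $\Omega^+$
$$g_1(z)=p(g(z)),\qquad g_2(z)=p\big(\overline{g(\bar z)}\big).$$

**Lemma 4.1** *For every feasible mesh,*
$$\varepsilon=\sum_{j=1}^2\int_{\Omega^+}\|Dg_j-Dh\|_F^2-4\sum_{k=1}^2\int_{-a}^a\langle\nu(x),e_k\rangle\,\psi_k(g(x,0))\,dx, \tag{4.2}$$
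*and $\langle\nu,e_k\rangle\le0$. Consequently, for every measurable $U\subset\Omega$,*
$$|U|\le C(E_U(g)+\varepsilon),\qquad E_U(g)\le C(|U|+\varepsilon). \tag{4.3}$$

**Proof:** The energies of $g_1$ and $g_2$ on $\Omega^+$ sum to $E(g)$. Both maps equal $h$ on the three outer sides of $\Omega^+$, so Green's formula gives
$$\int_{\Omega^+}\big(\|Dg_j\|_F^2-\|Dh\|_F^2\big)=\int_{\Omega^+}\|Dg_j-Dh\|_F^2-2\int_{-a}^a\langle\nu,g_j-h\rangle\,dx.$$
Lemma 3.3 gives $\langle\nu,h\rangle=0$ and $\langle\nu,e_k\rangle\le0$ on the $x$-axis. Summing over $j$ and using (4.1) proves (4.2). Then (4.3) follows from $c\le\|Dh\|_F\le C$. $\Box$

**Lemma 4.2** *There are $\delta,C_1>0$ with the following property. For every feasible mesh, there is a set $X\subset(-\delta,\delta)$ of measure at least $\delta$ such that, for each $x\in X$, the path $y\mapsto g(x,y)$ meets the mirror within distance $C_1\varepsilon$ of $o$.*

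**Proof:** On $\{0\}\times[0,b]$, the vector $h_y$ is a positive multiple of $e^{2\pi i/3}$. Hence there are $\delta,\kappa>0$ such that $\langle h_y,e_k\rangle\le-\kappa$ on $[-\delta,\delta]\times[0,b]$ for $k=1,2$.

Where $\psi_k(g)>0$ in this strip, $\partial_y\psi(g)=\langle\partial_yg_1,e_k\rangle$. Since $(t+\kappa)^2\ge4\kappa t$,
$$4\kappa\,\big(\partial_y\psi(g)\big)_+\le|\partial_y(g_1-h)|^2$$
almost everywhere in the strip. The same estimate applies downward from the $x$-axis, with $g_2$ in place of $g_1$. The last term of (4.2) controls the starting value $\psi(g(x,0))$. Therefore,
$$4\kappa\int_{-\delta}^{\delta}\max_y\psi(g(x,y))\,dx\le\varepsilon.$$
Each path joins the bottom side of $S$ to the top side and so meets the mirror, where $\psi=r$. Chebyshev's inequality gives the result with $C_1=1/(4\kappa\delta)$. $\Box$

**Theorem 4.3** *For the twelve-triangle mesh of a rectangle with $a\neq b$, let $\mu_*=E(h)/(2|S|)$. Every feasible mesh at every level $n$ satisfies*
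$$\bar\mu-\mu_*\ge\frac cn,\qquad \frac c{\bar\mu-\mu_*}\le\mu_{\max}\le Cn^2(\bar\mu-\mu_*),\qquad \ell_{\max}\ge\frac c{n(\bar\mu-\mu_*)}.$$

**Proof:** By (2.1), $\varepsilon=2|S|(\bar\mu-\mu_*)$. Let $0<\rho\le1/4$ satisfy $\rho\ge C_2\varepsilon$, where $C_2\ge C_1$, and set $U=g^{-1}\{r<2\rho\}$.

For $x\in X$, the path $g(x,\cdot)$ travels a distance of at least $\rho$ inside $\{r<2\rho\}$. Since $1+|g_y|^2\ge2|g_y|$, we obtain $|U|+E_U(g)\ge2\delta\rho$. If $C_2$ is large, (4.3) then gives $E_U(g)\ge c\rho$. On the other hand, (2.1) gives $E_U(g)\le C\rho^2\mu_{\max}$. Thus $\rho\,\mu_{\max}\ge c$ for every such $\rho$, and
$$\varepsilon\,\mu_{\max}\ge c.$$
This inequality is trivial when $C_2\varepsilon>1/4$.

An element $T$ with inverse mean ratio $\mu$ has $E_T(g)=\sqrt3\mu/(2n^2)$. It also has $|T|\le C/\mu$, because $4\sqrt3\,\mu|T|$ is the sum of its squared edge lengths. Now (4.3) gives $\mu_{\max}\le C(n+n^2\varepsilon)$. Together with the preceding inequality, this yields $n\varepsilon\ge c$ and hence $\mu_{\max}\le Cn^2\varepsilon$.

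The part of the mirror within $C_1\varepsilon$ of $o$ meets at most $C(n\varepsilon+1)\le Cn\varepsilon$ elements. By Lemma 4.2, the projections of the corresponding triangles in $\Omega$ onto the $x$-axis cover $X$. One of them therefore has an edge of length at least $c/(n\varepsilon)$. $\Box$

## 5 Approximation Properties

We now construct a feasible mesh with $\varepsilon\le C/n$. Away from $o$, it interpolates $f=h^{-1}$, whose components we write as $x(u,v)$ and $y(u,v)$.

As $r\to0$ with $0\le\theta\le4\pi/3$,
$$f(r,\theta)\to(x_*(\theta),0)\quad\text{uniformly}, \tag{5.1}$$
where $x_*=L$ for $\theta\le\pi/2$, $x_*=-L$ for $\theta\ge5\pi/6$, and $\arg\nu(x_*(\theta))=\theta$ in between. To see this, use $h(x,y)=h(x,0)+y(\nu(x)+o(1))$ as $y\downarrow0$. At a limit point $(x,0)$ with $|x|<L$, the argument of $h$ tends to $\arg\nu(x)$. At $(L,0)$, its upper limit is at most $\pi/2$, because $h(x,0)\ge0$ nearby. The point $(-L,0)$ is symmetric.

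Choose $r_0,\theta_0>0$ so small that $\zeta\circ f$ maps
$$V=\{0<r<r_0,\ -\theta_0<\theta<2\pi/3+\theta_0\}$$
into a relatively compact subset of $N$.

**Lemma 5.1** *On $V$, we have $x_u>0$ and $|x_{uv}|\le Cx_u/r$. The functions $\zeta$, $1/x_u$, $x_v/x_u$, $y_u$, and $y_v$ are bounded, and their gradients are at most $C/r$.*

**Proof:** We have $(x_u,x_v)=(v_y,-u_y)/J$ and $(y_u,y_v)=(-v_x,u_x)/J$. By Lemma 3.3, the five functions are smooth in $\zeta$, and $1/x_u$ is $\xi$ times a positive smooth function. Since $d\zeta=dz/(2\zeta)$, (3.3) gives
$$|\nabla\zeta|\le\frac C{\xi|\zeta|}\le\frac Cr,\qquad|\zeta_v|\le\frac C\xi.$$
It remains to bound $\xi_v/\xi$. If $|\eta|\le\xi$, then $|\xi_v/\xi|\le C/\xi^2\le C/r$. Otherwise, $y=2\xi\eta$ gives
$$|\xi_v/\xi|\le|y_v/y|+|\eta_v/\eta|\le\frac C{\xi|\eta|}\le\frac Cr.\qquad\Box$$

**Lemma 5.2** *There is a $j_0$ with the following property. Let $\tau\subset S$ be a level-$n$ element meeting $K$, at distance $j/n$ from $o$, where $j\ge j_0$. Then the triangle $T$ spanned by the $f$-images of its vertices is positively oriented, and the affine map $g:T\to\tau$ satisfies $\|Dg-Dh\|_F\le C/j$ on $T\cap Q$.*

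**Proof:** If $j/n\ge r_0/2$, this is the usual interpolation estimate for a smooth diffeomorphism. Otherwise, note that $\tau$ has a side parallel to the $v$-axis. For large $j$, its axis-parallel bounding rectangle $R$ lies in $V$.

Fix $w_0\in\tau\cap K$ and let $t=(x_v/x_u)(w_0)$. Let $\Lambda$ be the average of $x_u$ over the horizontal altitude of $\tau$. By Lemma 5.1, on each horizontal section of $R$:

- the average of $x_u$ is $\Lambda(1+O(1/j))$;
- the average of $x_v$ is $\Lambda(t+O(1/j))$;
- the oscillation of $x_v$ is at most $\int|x_{uv}|\,du=O(\Lambda/j)$.

Thus $x_v=\Lambda(t+O(1/j))$ throughout $R$. In particular, the value of $x$ at the midpoint of the vertical side differs from the mean of its endpoint values by $O(\Lambda/(jn))$. The affine interpolant of $f$ therefore has derivative
$$\begin{bmatrix}\Lambda&0\\0&1\end{bmatrix}\big(B+O(1/j)\big),\qquad B=\begin{bmatrix}1&t\\y_u(w_0)&y_v(w_0)\end{bmatrix}.$$
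The matrix $B$ is bounded and $\det B=1/v_y\ge c$, which proves the orientation claim. Since $1/\Lambda=1/x_u(w_0)+O(1/j)$, inversion gives $Dg=Dh(z_0)+O(1/j)$, where $z_0=f(w_0)$.

The vertices of $T$ have $\zeta$-coordinates within $\sigma=C/j$ of $\zeta_0=\zeta(z_0)$. Hence $|z-z_0|\le\sigma(2|\zeta_0|+\sigma)$ on $T$. For $z\in Q$, both $\zeta$ and $\zeta_0$ lie in the closed first quadrant, so $|\zeta+\zeta_0|\ge\max(|\zeta_0|,|\zeta-\zeta_0|)$. It follows that $|\zeta-\zeta_0|\le3\sigma$. Since $Dh$ is smooth in $\zeta$, the estimate holds on all of $T\cap Q$. $\Box$

**Lemma 5.3** *At every level $n$, there is a feasible mesh with $\varepsilon\le C/n$.*

**Proof:** It suffices to consider large $n$. Let *ring $k$* be the set of vertices at graph distance $k$ from $o$. Fix an even $m\ge2j_0$, and place the vertices on and outside ring $m$ at their $f$-images. By Lemma 5.2 and symmetry, the elements outside ring $m$ are positively oriented.

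To place the inner vertices, we use the stretched coordinates $(x,Y)=(x,ny)$. Call a placement of ring $k$ *admissible* if it is symmetric in both axes and has the following two properties:

1. The vertices with $\pi/2\le\theta\le5\pi/6$, in order of increasing $\theta$, are at $(x_i,Y_i)$ with $x_0>\dots>x_k$ and $Y_i>0$.
2. The vertices with $|\theta|\le\pi/2$ lie on the line $x=x_0$, with heights strictly increasing in $\theta$.

As $n\to\infty$, ring $m$ converges to an admissible placement. This follows from (5.1), because $y/r\to1/|\nu(x_*(\theta))|$ in the first sector and $v=y(v_y(L,0)+o(1))$ in the second.

Given an admissible ring $k\ge2$, choose $0<Y'<\min_iY_i$ and place ring $k-1$ on a rectangle. Its top vertices are $((x_i+x_{i+1})/2,Y')$, and its side vertices are equally spaced. This placement is admissible. The elements between the rings are positively oriented:

- In the top sector, an element has either an inner vertex directly below the midpoint of its outer edge, or an outer vertex higher than its horizontal inner edge.
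- In the right sector, the elements triangulate a strip between two vertical lines.
- The remaining sectors follow by symmetry.

Continue to ring 1 and put $o$ at the origin.

These $8m^2$ inner elements are nondegenerate in the limit. For large $n$, they are therefore positively oriented and have areas between $c/n$ and $C/n$ in the original coordinates. Each has $\mu\le Cn$, so their total contribution to the first term of (4.2) is at most $C/n$.

The mesh is feasible and symmetric. Hence $g(\bar Q)=K$, and the first term of (4.2) is $4\int_Q\|Dg-Dh\|_F^2$. Since $|y|\le Cr$ by Lemma 5.1, the outer elements at distances between $j/n$ and $2j/n$ from $o$ occupy an area of at most $Cj/n$. By Lemma 5.2, they contribute at most $C/(jn)$. The sum over dyadic $j$ is at most $C/n$.

For the last term of (4.2), it suffices to consider $x>0$, where $\psi_2(g(x,0))=0$. We have $\langle\nu,e_1\rangle=0$ for $x\ge L$. Since $m$ is even, ring $m$ has a vertex on $\theta=0$, and this vertex is placed to the right of $(L,0)$. Thus $\psi_1(g(x,0))\le m/n$ for $0<x<L$, and this term is also at most $C/n$. $\Box$

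**Theorem 5.4** *For the twelve-triangle mesh of a rectangle with $a\ne b$, every optimal mesh at every level $n$ satisfies*
$$\frac cn\le\bar\mu-\mu_*\le\frac Cn,\qquad cn\le\mu_{\max}\le Cn,\qquad\ell_{\max}\ge c.$$

**Proof:** Lemma 5.3 gives $\bar\mu-\mu_*\le C/n$. The other inequalities follow from Theorem 4.3. $\Box$

The same conclusions, with different constants, hold for any feasible meshes whose averages are within $O(1/n)$ of the optimum.

**Corollary 5.5** *Let $w=x^2+y^2$. On the optimal meshes of Theorem 5.4, every continuous piecewise linear function $w_n$ satisfies $\|w-w_n\|_{H^1(\Omega)}\ge c$. In particular, the linear finite element solutions of $\Delta w=4$ with these boundary values do not converge to $w$ in $H^1$.*

**Proof:** On a segment of length $\ell$, the $L^2$ distance from $w$ to the affine functions is a fixed multiple of $\ell^{5/2}$. The trace inequality from $H^1(\Omega)$ to $L^2$ of a segment holds uniformly over all segments in $\bar\Omega$. Apply it to $w-w_n$ on the longest edge. $\Box$

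On the unoptimized meshes, the standard error bound for this problem is $O(1/n)$.

## 6 Valence Properties

We now allow any coarse triangulation of a simple polygon and any $q\ge1$. The levels $n$ are powers of two. For a feasible mesh, define the Ahlfors–Hopf differential
$$\varphi_g=\mu^{q-1}g_z\overline{g_{\bar z}},$$
which is the same in all oriented flat charts of $S$. The facts about planar quasiregular maps used below can be found in [2].

**Lemma 6.1** *Suppose that $q$-optimal meshes $g_n$ satisfy $\mu_{\max}\le M$ at infinitely many dyadic levels. Along a subsequence, $g_n$ converges uniformly to a homeomorphism $h:\bar\Omega\to S$, and $\varphi_n=\varphi_{g_n}$ converges in $L^1_{\rm loc}$ to a holomorphic function $\varphi$.*

**Proof:** Composing with the coarse mesh turns the $g_n$ into uniformly quasiconformal self-maps of $\Omega$ that fix its boundary. Compactness gives $h$, and higher integrability bounds $\varphi_n$ in $L^s$ for some $s>1$.

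Let $e_n$ be the minimum of $\int_S\mu^q$ at level $n$. Subdivision preserves this integral, so $e_n$ decreases to a limit $e_\infty$. Take $w\in C_c^\infty(\Omega,\mathbb C)$ with $\|Dw\|_\infty\le1$, and let $|t|\le1/2$. At sufficiently fine dyadic levels, the interpolants of $(\mathrm{id}+tw)\circ g_n^{-1}$ are feasible, and their objectives converge to that of this map. Expanding in $t$ gives
$$e_\infty\le e_n-4qt\operatorname{Re}\int_\Omega\varphi_nw_{\bar z}+Ct^2.$$
Hence $|\int\varphi_nw_{\bar z}|\le o(1)\|Dw\|_\infty$, uniformly in $w$. By approximation, this bound extends to Lipschitz $w$ vanishing on $\partial\Omega$.

Fix $\sigma>s'$, where primes denote conjugate exponents. By Lipschitz truncation [1], for any $\lambda>0$, each $w$ in the unit ball of $W_0^{1,\sigma}$ is the sum of a $C\lambda$-Lipschitz function vanishing on $\partial\Omega$ and a function of $W^{1,s'}$ norm at most $C\lambda^{1-\sigma/s'}$. Therefore $\partial_{\bar z}\varphi_n\to0$ in $W^{-1,\sigma'}$. The interior estimate for $\partial_{\bar z}$ makes $\varphi_n$ precompact in $L^{\sigma'}_{\rm loc}$, with holomorphic limits. $\Box$

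**Lemma 6.2** *In Lemma 6.1, $\varphi(h^{-1}(o))=0$ for every interior vertex $o$ of valence at least seven.*

**Proof:** Following the idea of [9], we solve the definition of $\varphi_g$ for $g_{\bar z}$. Write $\mu_\kappa=(1+\kappa^2)/(1-\kappa^2)$, and choose $0<k<1$ with $\mu_k\ge M$. For $\phi\ne0$, set
$$\mathcal H(\phi,A)=\kappa A\,\bar\phi/|\phi|,$$
where $\kappa$ is the largest number in $[0,k]$ with $|A|^2\kappa\mu_\kappa^{q-1}\le|\phi|$. Set $\mathcal H(0,A)=0$. Then $(g_n)_{\bar z}=\mathcal H(\varphi_n,(g_n)_z)$.

Since $-2\le d\log\kappa/d\log|A|\le0$, the radial and tangential derivatives of $\mathcal H$ in $A$ have modulus at most $k$. These derivatives are orthogonal, so $\mathcal H$ is $k$-Lipschitz in $A$. It is also continuous and bounded by $\min(|\phi|^{1/2},|\phi|/|A|)$. Consequently,
$$\sup_A|\mathcal H(\varphi_n,A)-\mathcal H(\varphi,A)|\to0\quad\text{in }L^2_{\rm loc}.$$

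Let $\chi$ be a cutoff on a disk that $h$ maps into a flat chart, and let $w=\chi(g_n-g_{n'})$. Then
$$\|w_z\|_2=\|w_{\bar z}\|_2\le k\|w_z\|_2+o(1).$$
Thus the gradients converge strongly there. In the limit, $h_{\bar z}=\mathcal H(\varphi,h_z)$ and $|\varphi|\le M^{q-1}|h_z|^2$.

Suppose $\varphi\ne0$ at $h^{-1}(o)$. These relations are invariant under conformal changes of variable, with $\varphi$ transforming as a quadratic differential. We may therefore assume that $h(0)=o$ and $\varphi\equiv1$ near zero. Then $|h_x|\ge(1-k)|h_z|\ge c>0$.

The equation is now autonomous, so difference quotients of $h$ in flat charts are uniformly quasiregular. By the Caccioppoli inequality, $h_x$ and $h_y$ are quasiregular, and hence continuous, away from zero.

The image of a small circle about zero is a $C^1$ Jordan curve around $o$. When it is developed into the plane, its tangent turns through the cone angle $2\pi(1+\gamma)$, where $\gamma>0$. This follows from the turning tangent theorem after applying the power $1/(1+\gamma)$. The tangent is $i(zh_z-\bar zh_{\bar z})$, and $|h_{\bar z}|\le k|h_z|$. Hence the arguments of $h_z$ and $h_x$ increase by $2\pi\gamma$ around the circle.

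It follows that $h_x^{-1/\gamma}$ is a single-valued bounded quasiregular function on a punctured disk, with winding number $-1$. Its singularity is removable, and a quasiregular function on a disk cannot have negative winding number. This is a contradiction. $\Box$

**Theorem 6.3** *Let $\Omega$ be a nonequilateral triangle and let $q\ge1$. Form a coarse mesh by dividing $\Omega$ into $m^2$ congruent triangles and flipping one edge nearest to the centroid. For every sufficiently large fixed $m$, the $q$-optimal meshes satisfy $\mu_{\max}\to\infty$ as $n\to\infty$ through powers of two.*

**Proof:** Scale $S$ by $1/m$. Outside the two flipped triangles, it coincides with a unit equilateral triangle $\Delta$. The boundary values are those of a nonconformal affine map $A:\Omega\to\Delta$, whose differential $\varphi_A$ is a nonzero constant.

Let $g$ be $q$-optimal at any level. Comparison with the starting mesh, followed by Hölder's inequality, gives
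$$\int_S\mu^q\le|\Delta|\,\mu(DA)^q+C/m^2,\qquad E(g)\le E(A)+C/m^2. \tag{6.1}$$
Choose $\rho=C/m$ so that the flipped pair lies within distance $\rho$ of the centroid. Define $P:S\to\Delta$ by the radial map $r\mapsto(r-\rho)_+/(1-4\rho)$ about the centroid for $r\le1/4$, and by the identity elsewhere. Since $P\circ g=A$ on $\partial\Omega$,
$$\int_\Omega\|D(P\circ g)-DA\|_F^2=E(P\circ g)-E(A)\le C/m.$$
Moreover, the matrix
$$(1-4\rho)^{-2}Dg^TDg-D(P\circ g)^TD(P\circ g)$$
is positive semidefinite, and its trace has integral at most $C/m$. Thus $Dg^TDg\to DA^TDA$ in $L^1$ as $m\to\infty$, uniformly in the level.

Both $\varphi_g$ and $\mu^q\det Dg$ are continuous functions of $Dg^TDg$, so they converge in measure. By (6.1) and Scheffé's lemma, the second converges in $L^1$. Since $2|\varphi_g|\le\mu^q\det Dg$, we obtain $\varphi_g\to\varphi_A$ in $L^1$, again uniformly in the level.

The flip creates a vertex $o$ of valence seven. The energy bound and the Courant–Lebesgue lemma make the homeomorphisms $g$ equicontinuous at $\partial\Omega$. Hence $g^{-1}(o)$ stays a fixed distance from $\partial\Omega$, independently of $m$ and $n$.

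If $\mu_{\max}$ were bounded along a subsequence, the mean value property would now give $|\varphi(h^{-1}(o))-\varphi_A|<|\varphi_A|$ for large $m$. This contradicts Lemma 6.2. $\Box$

## 7 Tetrahedral Properties

Write points of $\mathbb R^3$ as $x=\sum x_iv_i$, where
$$v_1=(-1,1,1),\qquad v_2=(1,-1,1),\qquad v_3=(1,1,-1).$$
The planes $nx_i\in\mathbb Z$ and $n(x_i-x_j)\in\mathbb Z$ cut space into congruent copies of Sommerville's tetrahedron [19], which we take as the ideal element. Let
$$D=\{\max_i|x_i|\le2\},\qquad P=\{x_3=0,\ |x_1|\le 1,\ |x_2|\le1\}.$$
The level-$n$ mesh has the connectivity of this triangulation of $D$. Vertices on $\partial D$ are fixed in place, and each vertex $x$ of the plate $P$ is fixed at $\lambda x$.

We take $\lambda\ne1$ close enough to one that moving only the plate vertices gives a feasible mesh at level one. The subdivisions of that mesh have $\mu_{\max}=1+O((\lambda-1)^2)$.

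Let $\mathcal A(t)$ be the set of piecewise affine homeomorphisms $F$ of $\mathbb R^3$ that equal the identity outside $D$ and equal $\lambda x$ on $tP$. Define
$$I(F)=\int\big(\mu(DF)^q-1\big).$$
Feasible meshes belong to $\mathcal A(1)$, and $q$-optimal meshes minimize $I$ at their level. Denote the minimum by $I_n$.

The proof compares two ways of changing the size of the plate. The dilation is in the spirit of Knops and Stuart [10], and the comparison is modeled on the energy release rate at a crack front. We first need a smoothing lemma that leaves affine regions unchanged. Its proof follows the face, edge, and vertex scheme of [15] and [4].

**Lemma 7.1** *Let $F$ be a piecewise affine homeomorphism of $\mathbb R^3$ that equals the identity outside a compact set. Let $\Sigma$ be the set where $F$ is not locally affine. There are smooth diffeomorphisms that agree with $F$ outside any given neighborhood of $\Sigma$ and whose values of $I$ converge to $I(F)$.*

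**Proof:** The set $\Sigma$ is a finite complex of dimension at most two. We treat its $k$-simplices for $k=2,1,0$ in turn. At stage $k$, the current map has the following properties:

1. It is Lipschitz. Off the $k$-skeleton, it is smooth with determinant bounded below by a positive constant.
2. Along each open simplex $\sigma$ of dimension at most $k$, it has the form $(w,s)\mapsto(\phi(w),s+l(w))$ in suitable affine coordinates. Here $s$ runs along $\sigma$, and $\phi$ and $l$ are positively homogeneous of degree one. The form holds for $|w|<c\operatorname{dist}(s,\partial\sigma)$, or in a ball if $\sigma$ is a vertex.

Let $\dim\sigma=k$. The map $\phi/|\phi|$ is an orientation-preserving covering of the sphere $S^{2-k}$. It has degree one. This is automatic for $k=2$ and $k=0$. For $k=1$, it holds because $\phi$ is uniformly close on the unit circle to its original piecewise linear version.

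Thus $\phi/|\phi|$ is smoothly isotopic to the identity, by [18] when $k=0$. Interpolating first the radial factor and then along this isotopy gives a diffeomorphism $\tilde\phi$ of $\mathbb R^{3-k}$ equal to $\phi$ for $|w|\ge1/2$. Choose a smooth $\tilde l$ equal to $l$ there.

Let $\rho_\sigma$ be a smoothed minimum of the distances to the facets of $\sigma$, homogeneous of degree one in those distances and independent of any that greatly exceeds the smallest. For a vertex, let $\rho_\sigma=1$. With $\rho=\epsilon\rho_\sigma(s)$, replace the map on $|w|<\rho$ by
$$\big(\rho\,\tilde\phi(w/\rho),\ s+\rho\,\tilde l(w/\rho)\big).$$
For small $\epsilon$, these tubes are disjoint. The new derivative is
$$\begin{bmatrix}D\tilde\phi&0\\D\tilde l&\mathrm{Id}\end{bmatrix}+O(\epsilon),$$
so its norm is bounded above and its determinant is bounded below, independently of $\epsilon$. The change in $I$ therefore tends to zero with $\epsilon$.

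Near each proper face of $\sigma$, the replacement commutes with translations along that face and dilations about it. Hence properties 1 and 2 hold for the next stage. After three stages, the map is a smooth local diffeomorphism equal to the identity outside a compact set, and so is a diffeomorphism. $\Box$

**Lemma 7.2** *If $t>1$ is close to one and $F\in\mathcal A(t)$, then $\limsup_nI_n\le t^{-3}I(F)$.*

**Proof:** For small $\delta>0$, the map
$$\Pi(x)=x+\delta\operatorname{sgn}(x_3)\big(t-\max(|x_1|,|x_2|)-|x_3|\big)_+v_3$$
opens the plate $tP$ into a thin bipyramid. Define $F'(x)=\lambda x$ on this bipyramid and
$$F'(x)=\lambda\,\Pi\big(\lambda^{-1}F(\Pi^{-1}x)\big)$$
outside it. Since $F$ preserves the two sides of the plate, $F'\in\mathcal A(t)$. Moreover, $I(F')\to I(F)$ as $\delta\to0$.

For $1/t<\vartheta<1$, the map $\vartheta F'(x/\vartheta)$ equals $\lambda x$ near $P$ and the identity near $\partial D$. Its value of $I$ is $\vartheta^3I(F')$. Smooth it by Lemma 7.1. The level-$n$ interpolants of the smooth map are feasible for large $n$, and their values of $I$ converge. Letting $\delta\to0$ and $\vartheta\to1/t$ completes the proof. $\Box$

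**Lemma 7.3** *If $F\in\mathcal A(1)$ and $\mu(DF)\le M$, then for all small $s>0$ there is an $F_s\in\mathcal A(1+s)$ with $I(F_s)\le I(F)+Cs^2$. The constant and the range of $s$ depend only on $M$, $q$, and $\lambda$.*

**Proof:** Let $d_1(x)$ be the distance, in the maximum norm of the coordinates $x_i$, to the two sides $|x_1|=1+s$ of $(1+s)P$. Define
$$\Phi_1(x)=x-\operatorname{sgn}(x_1)\big(s-d_1(x)/2\big)_+v_1,$$
define $\Phi_2$ likewise, and let $\Phi=\Phi_2\circ\Phi_1$. This map is piecewise affine and uniformly bi-Lipschitz. It sends $(1+s)P$ onto $P$ and equals the identity outside the $Cs$-neighborhood $N_s$ of the rim of $P$.

Set $F_s(x)=\lambda\,\Phi^{-1}(\lambda^{-1}F(\Phi x))$. Then $F_s\in\mathcal A(1+s)$ and $\mu(DF_s)\le C$. The maps $F_s$ and $F$ agree outside $N_s\cup F^{-1}(\lambda N_s)$.

The quasiconformal map $F^{-1}$ of $\mathbb R^3$ is quasisymmetric, with control depending only on $M$ [7, Theorem 11.14]. Suppose $|y-\lambda x|\le Cs$ with $x$ on the rim, and choose $x'\in P$ with $|x'-x|=s$. Comparing $y$ with $\lambda x'$ gives $|F^{-1}(y)-x|\le Cs$. The set on which the maps differ therefore has volume at most $Cs^2$. $\Box$

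**Lemma 7.4** *The infimum of $I$ over $\mathcal A(1)$ is positive.*

**Proof:** Let $G$ be the trace-free part of $DF$, and let brackets denote averages over $D$. The boundary values give $\langle\operatorname{tr}DF\rangle=3$ and $\langle\det DF\rangle=1$. By the inequalities of Jensen and Hölder,
$$3+\langle\|G\|_F\rangle^2\le\langle\|DF\|_F\rangle^2=3\big\langle\mu^{1/2}(\det DF)^{1/3}\big\rangle^2\le3\langle\mu^q\rangle^{1/q}.$$
In the coordinates $x_i$, the component $F_1$ changes from $\lambda x_1$ to $x_1$ along each segment in direction $v_3$ from $P$ to $\partial D$. Since $|\partial_3F_1|\le C\|G\|_F$, we have $\langle\|G\|_F\rangle\ge c|\lambda-1|>0$. $\Box$

**Theorem 7.5** *Let $\lambda\ne1$ be sufficiently close to one, and let $q\ge1$. For the plate problem with Sommerville's ideal tetrahedron, every sequence of $q$-optimal meshes satisfies $\mu_{\max}\to\infty$ as $n\to\infty$.*

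**Proof:** Let $\bar I=\limsup_nI_n$. It is finite by comparison with the starting meshes and positive by Lemma 7.4. Suppose $\mu_{\max}\le M$ along a subsequence. Applying Lemmas 7.3 and 7.2 to these meshes and passing to the limit gives
$$(1+s)^3\,\bar I\le\bar I+Cs^2$$
for all small $s>0$. Dividing by $s$ and letting $s\to0$ yields $\bar I\le0$, a contradiction. $\Box$
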